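# The Price of One Corrupted Voter: Optimal Joint Certification of Nearest Neighbors against Data Poisoning

Claude

*Autonomous unpublished manuscript*

## Abstract

Jia, Liu, Cao and Gong showed that $k$ nearest neighbors (kNN) is certifiably robust against data poisoning because each poisoned example changes at most one voter. For kNN they certify testing examples one at a time, which gives nothing beyond $k/2$ poisoned examples. We ask how much joint robustness is compatible with this one-voter property. We consider all rules that have the property, ignore non-voters, and select $C$-approximate nearest neighbors in $\ell_p$, where $p\in\{1,2\}$. A rule has *amplification* $A$ if poisoning an $\varepsilon$ fraction of the $n$ training examples costs $O(A\varepsilon)$ accuracy on confidently classified inputs. Individual certification gives $A=2n/k$. For $C\ge2$, we construct a rule with a deterministic joint certificate and $A=\tilde O\big((n/k)^{1/(C^p-1)}\big)$. In high dimension, we prove that this exponent is optimal whenever $C^p$ is a power of two, and that the optimal exponent is at least $1/(2C^p-1)$ for every $C$.

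## 1 Introduction

A data poisoning attack modifies, adds, or removes training examples. A certified defense proves a lower bound on testing accuracy that holds for all attacks of a given size. Bagging (Jia et al., 2021) and partition aggregation (Levine and Feizi, 2021) obtain such bounds from a vote among base classifiers.

Jia et al. (2022) identified two advantages of nearest neighbors over these defenses. First, a poisoned example corrupts only one voter. Second, radius nearest neighbors (rNN) allows *joint certification*, which uses the fact that one budget must serve all the attacker's targets. Their joint certificate handles groups of testing examples with distinct predicted labels, and it does not apply to kNN.

We ask whether the first advantage limits the second. A point close to many testing inputs, called a hub, lets an attacker corrupt one voter of each of them at once. The one-voter property holds under every distance function, so a defender can try to remove hubs by changing the distance. The voters should still be near the testing input in the original metric, say within a factor $C$ of the true nearest neighbors. What is the best joint guarantee that such a rule can have?

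The answer is a power law. In $\ell_1$, the metric used by Jia et al. (2022), $C=2$ gives no asymptotic improvement over individual certification in high dimension. With $C=4$, the certified poisoning size grows from order $k$ to order $n^{2/3}k^{1/3}$, up to logarithmic factors. No constant $C$ makes the loss of accuracy $O(\varepsilon)$.

Our contributions are as follows:

- We derive a deterministic joint certificate for kNN under a distance built from partitions. It covers the whole testing dataset without grouping.
- We choose the partitions to obtain amplification $\tilde O\big((n/k)^{1/(C^p-1)}\big)$ in every dimension.
- We prove a lower bound for all one-voter rules that ignore non-voters, including randomized and label-dependent ones. It matches our exponent when $C^p$ is a power of two. Its main step is a doubling inequality: a rule that often accepts voters at one distance must either accept enough voters at a larger distance or admit a hub.

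## 2 Problem Setup

**Learning setting:** Inputs lie in the grid $X=\{0,\dots,L\}^d$ with the $\ell_p$ distance $\rho$, where $p\in\{1,2\}$. Labels lie in $\{1,\dots,c\}$, where $c\ge2$. An *example* is a triple $(u,y,i)$ of an input, a label, and an index $i\in\{1,\dots,n\}$. A training dataset is a set of examples. The clean training dataset $D_{tr}$ has one example with each index. Indices distinguish duplicates, and a rule may use them in any way. We assume
$$L\ge n+d,\qquad \max\{200,\,2\ln(2n)\}\le k\le n/4,$$
and we write $m=n/k$ and $\Lambda=\ln(dL)$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, and $\tilde O$ hides powers of $\Lambda$.

**Certified accuracy:** Following Jia et al. (2022), the poisoning size is
$$S(D,D^*)=\max\{|D|,|D^*|\}-|D\cap D^*|.$$
The certified accuracy $CA(e)$ is the least accuracy on a testing dataset $D_{te}$ over all $D^*$ with $S(D_{tr},D^*)\le e$.

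**One-voter rules:** For a testing input $x$, a rule selects a set $\mathcal N(D,x)\subseteq D$ of $\min\{k,|D|\}$ voters and predicts their most frequent label. We call it a *one-voter rule* if the following hold for all $x,D,D^*$:

- **(V1)** $S(\mathcal N(D,x),\mathcal N(D^*,x))\le S(D,D^*)$.
- **(V2)** Removing a non-voter from $D$ does not change $\mathcal N(D,x)$.

kNN has both properties under any distance function with fixed tie breaking. A rule may depend on a random seed that is independent of the clean data, provided both properties hold for every seed. The attacker knows the seed.

**Approximate neighbors:** Let $C>1$ and $K=C^p$. A rule is *$C$-approximate* if the following holds for every $x$, every $R>0$, and every $D$ with $|D|\le2n$ that has at least $k$ examples within distance $R$ of $x$. With probability at least $0.9$ over the seed, at most $k/100$ voters are at distance $CR$ or more from $x$. Exact kNN is $C$-approximate for all $C>1$.

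**Amplification:** The *gap* of a testing example is the number of votes for its true label minus the largest number of votes for another label, computed on $D_{tr}$.

Call a distribution of labeled inputs *admissible* if no input has probability above $k/n$. Some such restriction is needed, since $k$ modifications can change the prediction at any single input. Draw $D_{tr}$ and $D_{te}$ independently from the distribution, each with $n$ i.i.d. examples. Let $\mathrm{Acc}_\gamma$ be the expected fraction of testing examples with gap at least $\gamma k$. A rule has *amplification* $A\ge1$ if
$$\mathbb E\,CA(e)\ \ge\ \mathrm{Acc}_\gamma-\frac{A}{\gamma}\cdot\frac en \tag{1}$$
for all admissible distributions, all $e$, and all $\gamma\in(0,1]$. Expectations include the seed.

By (V1), a gap of $\gamma k$ survives any $e<\gamma k/2$. So every one-voter rule has amplification $2m$, which is the individual certificate. Our goal is to determine $A^*(C)$, the infimum of the amplification over all $C$-approximate one-voter rules.

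## 3 Certified Accuracy of One-Voter Rules

We first describe all one-voter rules. We then construct one with a joint certificate, and finally prove the lower bound.

### 3.1 One-Voter Rules Are Rankings

The two properties leave the defender only the choice of a ranking for each testing input.

**Theorem 1.** *For every one-voter rule, seed, and input $x$, there is a linear order on all examples such that, for every $D$, the set $\mathcal N(D,x)$ consists of the first $\min\{k,|D|\}$ examples of $D$.*

*Proof.* See Appendix A. ∎

### 3.2 Joint Certification

**Ranking by partitions:** Let $\Pi_1,\dots,\Pi_H$ be partitions of $X$ with $\Pi_H=\{X\}$, and arrange $X$ on a directed cycle. Let $h(x,u)$ be the least $h$ such that $x$ and $u$ share a cell of $\Pi_h$. A testing input $x$ ranks inputs $u$ first by $h(x,u)$, and then by the number of steps from $x$ to $u$ along the cycle. Examples with the same input are ranked by label and index. We call kNN under this ranking *Ring-kNN*. It is a one-voter rule.

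The cycle prevents hubs within a cell. If ties were broken by one global order, the first $k$ examples of a large cell would vote for the entire cell.

**Deriving a lower bound of $CA(e)$:** Let the $i$-th testing example have input $x_i$ and gap $g_i$. Let $P_i$ be the set of inputs $u$ such that fewer than $2k$ examples of $D_{tr}$ have inputs that $x_i$ ranks strictly before $u$. This is an initial segment of the ranking, and it contains at least $2k$ training examples. Let $t_i$ be the number of testing examples with inputs in $P_i$.

**Theorem 2 (Joint Certification).** *Fix any partitions, any $D_{tr}$ and $D_{te}$, and any $B\ge1$. Let $I=\{i: g_i>0,\ t_i\le B\}$. After any attack of poisoning size at most $e$, the set $F\subseteq I$ of examples misclassified by Ring-kNN satisfies*
$$\sum_{i\in F}g_i\le4HBe. \tag{2}$$
*Hence $CA(e)\ge(|I|-w)/|D_{te}|$, where $w$ is the largest number such that the $w$ smallest gaps in $I$ sum to at most $4HBe$. Moreover, Ring-kNN has amplification $45H$.*

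*Proof.* We first show that any input $z$ lies in $P_i$ for at most $HB$ indices $i\in I$. Fix $h$, and consider those $i\in I$ with $z\in P_i$ and $h(x_i,z)=h$. Choose the one for which the path from $x_i$ to $z$ along the cycle is longest. Every other $x_j$ in this group lies on that path and shares the cell of $x_i$ in $\Pi_h$. So $x_i$ ranks $x_j$ no later than $z$, and $x_j\in P_i$. The group therefore has at most $t_i\le B$ members. There are $H$ groups.

An attack consists of at most $e$ insertions and at most $e$ deletions. Let $a_i$ count those with inputs in $P_i$. Then $\sum_{i\in I}a_i\le2eHB$.

Suppose $a_i<g_i/2$. Since $g_i\le k$, the segment $P_i$ retains at least $k$ examples, so changes outside it do not affect the voters. Each change inside it lowers the gap by at most 2, so the prediction remains correct. Thus $g_i\le2a_i$ for all $i\in F$, which proves (2).

For the last claim, take an admissible distribution and condition on $x_i$. The shortest initial segment with probability at least $4k/n$ has probability at most $5k/n$. By Chernoff bounds, it contains fewer than $2k$ training examples with probability at most $\exp(-k/2)$. It contains more than $10k$ other testing examples with probability at most $\exp(-5k/3)$.

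If neither event occurs, the segment contains $P_i$ and $t_i\le11k$. Therefore $\Pr(t_i>11k)\le2\exp(-k/2)\le1/n$. Applying (2) with $B=11k$ gives
$$\mathbb E\,CA(e)\ge \mathrm{Acc}_\gamma-\frac1n-\frac{44He}{\gamma n}.$$
This implies (1) with $A=45H$ when $e\ge1$. The case $e=0$ is immediate. ∎

The certificate (2) makes no distributional assumption. In particular, it applies when the testing inputs carry a backdoor trigger.

**Choosing the partitions:** We use locality-sensitive partitions at increasing radii. A search algorithm can discard distant points in a cell by checking their distances. Ring-kNN does not do this, because Theorem 2 relies on all points of a cell ranking one another early. Distant points must therefore rarely enter any early cell.

Suppose near pairs collide with probability about $1/H$ in one partition, so that far pairs collide with probability about $H^{-K}$. We then need $nH\cdot H^{-K}\ll k$, which suggests $H\approx m^{1/(K-1)}$.

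**Theorem 3.** *For $C\ge2$, there are random partitions for which Ring-kNN is $C$-approximate and*
$$H=O(\Lambda^6)\cdot\min\big\{m^{1/(K-1)},\ \exp(5d/K)\big\}.$$

*Proof.* See Appendix B. ∎

### 3.3 Limits of Joint Certification

Suppose a rule often accepts voters at Hamming distance $r$. Place many testing inputs at distance $r$ from one point $z$. Poisoned examples at $z$ will outvote the clean examples for many of these inputs, unless the inputs accept one another as voters. They are about $2r$ apart, so the rule must also accept voters at distance $2r$. Repeating this step eventually contradicts the approximation guarantee.

To state this formally, let a *flip* change one uniformly random coordinate of a point in $\{0,1\}^d$. Different flips are independent.

**Theorem 4.** *Let $r\ge1$ and $J\ge1$ be integers, and let $T=2^J$. Let $\theta$ be the probability that $Tr$ flips move a point by Hamming distance less than $Kr$. If a $C$-approximate one-voter rule has amplification $A$, then*
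$$A\ \ge\ 10^{-5}\,(\theta+1/m)^{-1/(T-1)}.$$

*Proof.* We may assume $\theta<1$, so $Kr\le d$. Let $Q=\{0,1\}^d$, and let $\xi_j$ be the sum modulo 2 of $2^jr$ flips. Put
$$R=r^{1/p},\qquad \mu=\frac{k}{32n}.$$
Call an input *far* from $x$ if its distance from $x$ is at least $CR$. Within $Q$, this means Hamming distance at least $Kr$. Let $\phi$ be uniform on the $n$ inputs $(a,0,\dots,0)$ with $d<a\le d+n$. These inputs are far from every point of $Q$.

For $x\in Q$, define a distribution $\nu_x$ on examples as follows. With probability $1/2$, the input is drawn from $\phi$. Otherwise it is $x\oplus\xi_J$, conditioned on being far from $x$. The label is uniform on $\{1,2\}$ and the index is uniform, independently.

Let $V_x$ be the longest initial segment of the order in Theorem 1 with $\nu_x(V_x)\le\mu$. It depends only on $x$ and the seed. Let $v(x,u,y)$ be the fraction of indices $i$ with $(u,y,i)\in V_x$. Define
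$$q_j=\mathbb E\,v(x,x\oplus\xi_j,y),\qquad \pi_j=\Pr(\xi_j=0),\qquad Z_j=q_j+\pi_j+\mu.$$
The expectation is over the seed, $\xi_j$, a uniform $x\in Q$, and a uniform $y\in\{1,2\}$. We will prove
$$Z_J\le2\theta+3\mu,\qquad Z_0\ge\tfrac12,\qquad Z_j^2\le10^4A\,Z_{j+1}\quad(0\le j<J). \tag{3}$$

*Step 1: the last scale.* The input $x\oplus\xi_J$ is far from $x$ except with probability $\theta$. Its law conditioned on being far has weight $1/2$ in $\nu_x$. Hence $q_J\le\theta+2\mu$. Since also $\pi_J\le\theta$, the first inequality follows.

*Step 2: the first scale.* Fix $x$, and draw a dataset independently of the seed. For each of the $n$ indices, include one far example whose input and label are drawn as in $\nu_x$. Add $k$ near examples with a common input $x\oplus\xi_0$, a common uniform label in $\{1,2\}$, and a uniformly random set of $k$ indices. These are within distance $R$ of $x$. So, with probability at least $0.9$, at most $k/100$ voters are far.

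Let $V_x^+$ consist of $V_x$ and the next example in the order. Given the seed, the number of far examples in $V_x^+$ is a sum of independent indicators with mean $n\nu_x(V_x^+)>k/32$. By Chebyshev's inequality, it is at most a third of its mean with probability at most $72/k\le0.36$. Otherwise it exceeds $k/100$.

Thus, with probability at least $0.54$, at least $0.99k$ voters are near and some far example in $V_x^+$ is a non-voter. All voters precede that example, so they lie in $V_x$. Averaged over $x$, the expected fraction of the near examples that lie in $V_x$ equals $q_0$. Hence $q_0\ge0.99\cdot0.54>1/2$.

*Step 3: doubling.* Fix $j<J$ and $\tau\in(0,1]$. Let $w=\Pr\big(v(x,x\oplus\xi_j,y)\ge\tau\big)$. We claim that
$$w^2\le768\,A\,Z_{j+1}/\tau. \tag{4}$$
Let $e=\lceil2k/\tau\rceil\le3k/\tau$. If $e>n$, then $\tau<64\mu\le64Z_{j+1}$ and (4) is trivial. So assume $e\le n$ and $w>0$. Set
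$$M=\lceil w/(2Z_{j+1})\rceil\le1/\mu.$$

Draw $z$ uniformly from $Q$. Obtain $x_1,\dots,x_M$ by adding independent copies of $\xi_j$ to $z$. Draw $y$ uniformly from $\{1,2\}$, and let $y'=3-y$.

The clean distribution gives probability $\mu$ to each distinct point among $x_1,\dots,x_M$, and spreads the rest according to $\phi$. Every label is $y$. This distribution is admissible, is chosen independently of the seed, and has $\mathrm{Acc}_1=1$. The attacker picks $e$ distinct indices uniformly and replaces the example at each chosen index $i$ by $(z,y',i)$.

Call $l\in\{1,\dots,M\}$ *exposed* if $x_l$ differs from all the other $x_{l'}$ and
$$v(x_l,z,y')\ge\tau,\qquad \sum_{l'\ne l}v(x_l,x_{l'},y)<1.$$
The pair $(x_l,z)$ has the law of $(x,x\oplus\xi_j)$. For $l'\ne l$, the pair $(x_l,x_{l'})$ has the law of $(x,x\oplus\xi_{j+1})$. The union bound and Markov's inequality give
$$\Pr(l\text{ is exposed})\ge w-(M-1)(\pi_{j+1}+q_{j+1})\ge w/2.$$

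Condition on the seed, $z$, $y$, and $x_1,\dots,x_M$, and let $l$ be exposed. We bound the expected number of clean training examples in $V_{x_l}$.

- The input $x_l$ contributes at most $n\mu$.
- The other points $x_{l'}$ together contribute at most $n\mu$.
- The support of $\phi$ contributes at most $4n\mu$, because $\phi$ with label $y$ has weight $1/4$ in $\nu_{x_l}$.

The total is at most $6n\mu=3k/16$. So $V_{x_l}$ contains $k/2$ or more clean examples with probability at most $3/8$.

The number of poisoned examples in $V_{x_l}$ is hypergeometric, with mean at least $e\tau\ge2k$ and variance at most its mean. It is below $k$ with probability at most $2/k\le0.01$.

With probability above $1/2$, the segment $V_{x_l}$ therefore contains at least $k$ poisoned examples and fewer than $k/2$ clean ones. In that case all voters lie in $V_{x_l}$, most of them have label $y'$, and $x_l$ is misclassified.

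Exposed points are distinct, and each has probability $\mu$. Averaging (1) with $\gamma=1$ over our random choice of distribution gives
$$\frac{\mu w^2}{8Z_{j+1}}\ \le\ M\mu\cdot\frac w2\cdot\frac12\ \le\ \mathbb E[1-CA(e)]\ \le\ \frac{Ae}{n}\ \le\ \frac{96A\mu}{\tau}.$$
This proves (4).

The integral of $w$ over $\tau\in(0,1]$ is $q_j$. Hence $q_j\le2\sqrt{768AZ_{j+1}}$. We also have $\pi_j^2\le\pi_{j+1}$ and $\mu^2\le\mu$. Therefore
$$Z_j^2\le3(q_j^2+\pi_j^2+\mu^2)\le3(3072A+1)Z_{j+1}\le10^4A\,Z_{j+1},$$
which completes (3).

*Step 4: iteration.* Applying the last inequality of (3) $J$ times gives
$$2(\theta+1/m)\ \ge\ Z_J\ \ge\ 2^{-T}(10^4A)^{-(T-1)}.$$
The theorem follows because $2^{(T+1)/(T-1)}\le8$. ∎

**Deriving the optimal amplification:** It remains to choose $r$ and combine the bounds.

**Theorem 5 (Optimal Amplification).** *Let $C>1$ and $K=C^p$, and let $T\ge K$ be a power of two.*

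1. *If $C\ge2$, then $A^*(C)\le O(\Lambda^6)\cdot\min\{m^{1/(K-1)},\ \exp(5d/K)\}$.*
2. *If $d\ge T^2m$, then $A^*(C)=\Omega\big(m^{1/(T-1)}\big)$.*
3. *If $\delta=1-K/T>0$, then $A^*(C)=\Omega\big(\min\{m,\ \exp(\delta^2d/60)\}^{1/(T-1)}\big)$ for every $d$.*

*In particular, if $C\ge2$, $C^p$ is a power of two, and $d\ge C^{2p}n/k$, then*
$$A^*(C)=\tilde\Theta\big((n/k)^{1/(C^p-1)}\big).$$

*Proof.* See Appendix C. ∎

## 4 Evaluation of the Bounds

Our comparison is analytic, and we report no experiments.

**Comparing individual certification with joint certification:** The table gives the optimal amplification in high dimension. It also gives the poisoning size up to which (1) guarantees a small constant loss when $\gamma$ is constant. Constants and logarithmic factors are omitted.

| Rule | Amplification | Poisoning size |
|---|---|---|
| Exact kNN | $n/k$ | $k$ |
| Best rule, $C=2$ in $\ell_1$ | $n/k$ | $k$ |
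| Best rule, $C=4$ in $\ell_1$ or $C=2$ in $\ell_2$ | $(n/k)^{1/3}$ | $n^{2/3}k^{1/3}$ |
| Best rule, $C=8$ in $\ell_1$ | $(n/k)^{1/7}$ | $n^{6/7}k^{1/7}$ |
| Best rule, $C=4$ in $\ell_2$ | $(n/k)^{1/15}$ | $n^{14/15}k^{1/15}$ |

**Impact of the dimension:** For fixed $K<T$, part 3 of Theorem 5 gives the exponent $1/(T-1)$ already in dimension $O(\ln m)$. For $C\ge2$ and arbitrary $d$, taking $2K\le T<4K$ gives
$$\frac{\min\{\ln m,\ d/240\}}{4C^p}-O(1)\ \le\ \ln A^*(C)\ \le\ \frac{\min\{2\ln m,\ 5d\}}{C^p}+O(\ln\Lambda).$$

**Limitations:** When $C^p$ is not a power of two, the upper and lower exponents differ. The lower bound concerns the best coefficient in (1), and does not assert that accuracy collapses at $e=n/A^*$. It uses (V2), so it does not cover distances learned from the training dataset. The clean accuracy of Ring-kNN can be lower than that of exact kNN. Finally, our constants are too large to predict behavior on datasets the size of MNIST.

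## 5 Related Work

**Certified defenses against data poisoning:** The closest work is Jia et al. (2022), from which we take the threat model, the one-voter property, and the idea of joint certification. Chen et al. (2022) compute joint certificates for bagging by integer programming. Li et al. (2023) certify and test individual kNN predictions. Centurion et al. (2023) approximate the optimal label-flipping attack on kNN, in time doubly exponential in $d$ and $k$. These methods evaluate a given classifier on a given dataset. Theorem 5 bounds what a whole class of rules can guarantee.

**Nearest neighbors and hubs:** Stone (1977) bounded how often one point can serve as a nearest neighbor, with a constant exponential in $d$. Collins et al. (2020) and Györfi et al. (2026) give versions governed by the Nagata dimension. The first step of Theorem 2 is an argument of this kind. Györfi and Weiss (2021) avoid dimension dependence by voting within the cells of one partition, without a pointwise approximate-neighbor guarantee.

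Hubs were studied by Radovanović et al. (2010) and exploited for attacks by Zhang et al. (2024) and Li et al. (2026). Ben-Tov et al. (2026) reshape embeddings to reduce such attacks and evaluate the defense empirically. The vulnerability of exact kNN is thus known. Theorem 4 shows that polynomial amplification persists under every $C$-approximate change of distance fixed in advance.

**Locality-sensitive hashing:** Our partitions use standard tools: locality-sensitive hashing (Indyk and Motwani, 1998), min-wise sampling (Broder, 1997), ball carving (Charikar et al., 1998), and random binning (Rahimi and Recht, 2007). The cycle is borrowed from consistent hashing (Karger et al., 1997). Filtser (2023) constructs locality-sensitive orderings with the same $\exp(O(d/C^p))$ dependence as Theorem 3.

O'Donnell et al. (2014) prove hashing lower bounds by comparing collision probabilities at different noise levels, which inspired (3). Their comparison uses the positive semidefiniteness of collision kernels. Arbitrary rankings lack that structure, and our inequality comes from a poisoning attack instead.

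**Choice rules:** Selecting the first $k$ elements of an order is called responsive choice in matching theory. Theorem 1 is a variant of known characterizations, such as that of Chambers and Yenmez (2018). We prove it for completeness.

## 6 Conclusion and Future Work

kNN can keep its one-voter property and gain a joint certificate if it uses approximate neighbors. Among rules that ignore non-voters, the optimal amplification in high dimension is polynomial in $n/k$, with exponent $1/(C^p-1)$ when $C^p$ is a power of two. Open directions include 1) finding the exponent for the remaining values of $C$, 2) deciding whether (V1) alone forces polynomial amplification, and 3) evaluating the certificate (2) on real features.

## A Proof of Theorem 1

Fix $x$ and the seed, and omit them from the notation. Let $U$ be the finite set of all examples.

A voter remains a voter when another example is removed. If the removed example is a non-voter, this is (V2). If it is a voter, (V1) allows no second voter to be lost.

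We construct sets $W_k\subset W_{k+1}\subset\dots\subset U$ with $|W_j|=j$ such that
$$\mathcal N\big(G\cup(U\setminus W_j)\big)=G\quad\text{for every $k$-subset }G\subseteq W_j. \tag{5}$$
Start with $W_k=\mathcal N(U)$. Suppose (5) holds and $W_j\ne U$. Let $E$ be a $(k-1)$-subset of $W_j$. Extend it to a $k$-subset of $W_j$, apply (5), and remove the added voter. This shows that
$$\mathcal N\big(E\cup(U\setminus W_j)\big)=E\cup\{a_E\}\quad\text{for some }a_E\notin W_j. \tag{6}$$

If $E$ and $E'$ differ by one exchange, the corresponding datasets have poisoning size 1. Their voter sets already differ by that exchange, so (V1) forces $a_E=a_{E'}$. Exchanges connect all $(k-1)$-subsets of $W_j$. Hence $a_E$ is the same example $a$ for all $E$.

Put $W_{j+1}=W_j\cup\{a\}$. For a $k$-subset containing $a$, property (5) at step $j+1$ is exactly (6). For any other $k$-subset, it follows from step $j$ by removing the non-voter $a$.

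Order $W_k$ arbitrarily, followed by the other examples in the order they were added. Given $D$ with $|D|\ge k$, choose $j$ with $|D\cap W_j|=k$. Apply (5) with $G=D\cap W_j$, and remove the non-voters outside $D$. By (V2), $\mathcal N(D)=D\cap W_j$, which consists of the first $k$ examples of $D$. The case $|D|<k$ is immediate. ∎

## B Proof of Theorem 3

Say that two inputs *collide* in a partition if they share a cell.

**Lemma 1.** *Let $p\in\{1,2\}$.*

*(a) For each $\lambda>0$, there is a random partition of $X$ in which inputs $x,u$ with $\lambda\rho(x,u)^p=s$ collide with probability between $\exp(-s)/(5\sqrt{1+s})$ and $\exp(-s)$.*

*(b) For each $\Delta>0$, there is a random partition of $X$ with cells of diameter at most $\Delta$ in which inputs at distance $\tau\Delta$, for $\tau\le3/4$, collide with probability at least $\exp(-2d\tau^p)/34$.*

*Proof.* For (a) with $p=1$, cut each coordinate axis at the points of an independent Poisson process of rate $\lambda$. The collision probability is exactly $\exp(-s)$.

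For the other cases, take a probability density $f$ on $\mathbb R^d$. Associate with each $x\in X$ the region under the graph of $f(\cdot-x)$. Draw independent uniform points from the union of these regions. Group the inputs according to the first point that falls in their region. Then $x$ and $u$ collide with probability $\omega/(2-\omega)\in[\omega/2,\omega]$, where
$$\omega=\int\min\{f(z-x),f(z-u)\}\,dz.$$

For (a) with $p=2$, let $f$ be Gaussian with covariance $I/(8\lambda)$. Then $\omega=2\bar\Phi(a)$, where $a=\sqrt{2s}$ and $\bar\Phi$ is the standard normal tail. The claim follows from $1+a\le\sqrt{3(1+s)}$ and the standard bounds
$$\frac{\exp(-a^2/2)}{\sqrt{2\pi}\,(1+a)}\le\bar\Phi(a)\le\frac{\exp(-a^2/2)}{2}.$$

For (b), let $f$ be uniform on the $\ell_p$ ball of radius $\Delta/2$. The cells then have diameter at most $\Delta$. We use $1-t\ge\exp(-2t)$ for $0\le t\le0.79$.

If $p=1$, the intersection of the two balls contains a ball of radius $(1-\tau)\Delta/2$. So $\omega\ge(1-\tau)^d\ge\exp(-2d\tau)$.

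If $p=2$, the intersection consists of two caps, and
$$\frac\omega2=\frac{\int_\tau^1(1-t^2)^{(d-1)/2}\,dt}{\int_{-1}^1(1-t^2)^{(d-1)/2}\,dt}.$$
The denominator is at most $4/\sqrt d$. On $[\tau,\tau+1/(8\sqrt d)]$, the integrand is at least $\exp(-dt^2)\ge\exp(-2d\tau^2-1/32)$. Hence $\omega/2\ge\exp(-2d\tau^2)/34$. ∎

**A sufficient condition:** Both constructions below use radii $R_j=\beta^j$, from $R_0=1$ up to the first radius that is at least $dL$. We draw independent partitions for each radius, list them by increasing radius, and append $\{X\}$.

Fix $x$, $R$, and $D$ as in the definition of a $C$-approximate rule. Fix $k$ *near* examples within distance $R$ of $x$. Call an example *far* if it is at distance at least $CR$. If $R<1$, all voters have input $x$. If $R>dL$, no example is far. Otherwise, let $j$ be least with $R_j\ge R$, so that $R_j<\beta R$.

Let $W$ be the union of the cells of $x$ over all partitions at radii up to $R_j$. It is an initial segment of the ranking. So the number of voters outside $W$ is at most the number of near examples outside $W$. Consequently,
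$$\#\{\text{far voters}\}\le\#\{\text{near examples outside }W\}+\#\{\text{far examples in }W\}. \tag{7}$$
If each term on the right has expectation at most $k/2000$, Markov's inequality shows that the rule is $C$-approximate.

**The bound in terms of $m$:** Let $c_1$ be a large absolute constant, and set
$$s=\frac{\ln(c_1m\Lambda^3)}{K-1},\qquad \beta^p=1+\frac1{sK}.$$
Since $K\ge2$ and $\ln m\le\Lambda$, we have $1\le sK=O(\Lambda\ln c_1)$. There are $O(sK\Lambda)$ radii. At radius $R_j$, draw $\lceil40\sqrt{1+s}\,\exp(s)\rceil$ partitions from Lemma 1(a) with $\lambda=s/R_j^p$. Thus
$$H=O\big((\ln c_1)^{3/2}\Lambda^{5/2}\exp(s)\big).$$

A near example misses all cells of $x$ at radius $R_j$ with probability at most $\exp(-8)<1/2000$. This bounds the first term of (7).

In any partition at a radius up to $R_j$, a far example collides with $x$ with probability at most $\exp(-sK/\beta^p)\le\exp(1-sK)$. The second term of (7) therefore has expectation at most
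$$2nH\exp(1-sK)=O\big(k(\ln c_1)^{3/2}/c_1\big).$$
This is at most $k/2000$ when $c_1$ is large enough. Finally, $\exp(s)\le c_1\Lambda^3m^{1/(K-1)}$, so $H=O(\Lambda^6m^{1/(K-1)})$.

**The bound in terms of $d$:** Take $\beta=3/2$. At radius $R_j$, draw $\lceil272\exp(5d/K)\rceil$ partitions from Lemma 1(b) with $\Delta=2CR_j/3$. The cells forming $W$ have diameter less than $CR$, so the second term of (7) is zero.

At radius $R_j$, a near example has $\tau\le3/(2C)\le3/4$, and hence $2d\tau^p\le5d/K$. It misses all these cells with probability at most $\exp(-8)$. Here $H=O(\Lambda\exp(5d/K))$.

Choosing the construction with fewer partitions proves the theorem. ∎

## C Proof of Theorem 5

Part 1 follows from Theorems 2 and 3.

For part 2, apply Theorem 4 with $r=1$. If the $T$ flips use distinct coordinates, they move a point by Hamming distance $T\ge K$. Hence $\theta\le T^2/d\le1/m$.

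For part 3, first suppose $\delta d<15T$. Then $\exp\big(\delta^2d/(60(T-1))\big)\le\exp(1/2)$, and the claim follows from $A^*\ge1$.

Otherwise, take $r=\lfloor\delta d/(15T)\rfloor$ and $N=Tr$, so that $\delta d/30\le N\le\delta d/15$. Call a flip a *repeat* if its coordinate was used earlier. The final Hamming distance is at least $N$ minus twice the number of repeats. A distance below $Kr=(1-\delta)N$ therefore requires at least $a=\lceil\delta N/2\rceil$ repeats.

Given the earlier flips, each flip is a repeat with probability at most $N/d$. Hence
$$\theta\le\binom Na\Big(\frac Nd\Big)^a\le\Big(\frac{2\exp(1)\,N}{\delta d}\Big)^a\le\exp(-a)\le\exp(-\delta^2d/60).$$
Theorem 4 now gives part 3. The final statement follows from parts 1 and 2 with $T=K$. ∎
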